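# A PRODUCT LAW FOR THE COST OF PRIVACY IN FAIR MACHINE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair learning methods need sensitive attributes, which are often available only through a locally differentially private mechanism. We determine, up to logarithmic factors, how many samples this can cost when the learning method and the fairness criterion are both arbitrary. Suppose a learner is trained on $n$ records with true attributes and its output is audited on $N$ fresh ones. With $K$ groups and privacy budget $\varepsilon$, we show that $n+\widetilde O\big(nNKe^\varepsilon/(e^\varepsilon-1)^2\big)$ privatized records suffice to impute a training set on which the same learner passes the same audit almost as often, under every population. A lower bound shows that this product is unavoidable, even for fully interactive protocols.

## 1 INTRODUCTION

Organizations are asked to show that their models treat demographic groups equitably, while being restricted from recording who belongs to which group. Local differential privacy offers a way out. Each person randomizes their own attribute, and the organization stores only the result (Mozannar et al., 2020).

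The paper *The Cost of Privacy in Fair Machine Learning*, cited below as [CPF], measures the statistical price of this arrangement. For constrained empirical risk minimization in a smooth parametric model, privacy inflates the asymptotic variance of the fairness violation by an explicit factor.

That analysis concerns one estimator and one family of constraints. In practice the learner may be a neural network, a ranking system or a pipeline of several methods. The requirement may be calibration, parity of ranking quality or a battery of subgroup tests. The general question is whether everything achievable with true attributes remains achievable with private ones, and at what price.

In this work we answer that question for every requirement that can be checked on data. The answer is

1. **universal:** It holds for every learner, audit and population, at finite sample sizes. It assumes no smoothness, bounded model complexity or overlap between groups. The learner is run unchanged on imputed attributes.
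2. **sharp:** The number of additional records is the product of the training size, the audit size and an explicit privacy factor. The dependence on all three is optimal up to logarithms.

Section 2 defines learners, audits and private protocols. Section 3 states the product law and its extensions. Section 4 shows that demographic parity already incurs the full price, and Section 5 discusses limitations. The main proofs are in the appendices.

### 1.1 RELATED WORK

Earlier guarantees are mostly tied to particular problems. Lamy et al. (2019), Mozannar et al. (2020) and [CPF] study parity constraints with noisy attributes. Chua et al. (2026) give tight rates for convex optimization with locally private labels. Kormos & van der Vaart (2026) develop efficient semiparametric estimation under a fixed local mechanism. If the entire record is privatized, a general polynomial bound is impossible, because parities require exponentially many samples (Kasiviswanathan et al., 2011).

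The closest general technique is that of Hopkins et al. (2024), who run a learner on all labelings of a sample and validate the outputs. In our setting this costs about $n\log K$ times the number of private records needed to perform the audit. That number can be quadratic in $N$, giving order $nN^2$. Our bound has order $nN$.

Our procedure is posterior imputation (Rubin, 1987), made distribution-free by the minimax theorem. Its analysis builds on the pinning lemma of Montanari (2008) and Raghavendra & Tan (2012), which says that revealing some variables makes the others nearly independent. El Alaoui & Montanari (2022) treat Gaussian observations, and Blanc & Valiant (2025) use pinning to compare models of data corruption. The new ingredient here is Lemma B.2. It shows that *privatized* observations make the *true* attributes nearly independent in mutual information, with only logarithmic dependence on how rare an attribute value is.

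## 2 PROBLEM SETUP

### 2.1 FAIR MACHINE LEARNING AS PASSING AN AUDIT

A record is a pair $W=(U,A)$. The public part $U=(X,Y)$ contains the features and label, and $A\in\{0,\dots,K-1\}$ is the sensitive attribute, with $K\ge2$. We assume that $U$ takes values in a finite set $\mathcal U$, whose size enters none of our bounds. A population is any distribution $P$ of $W$.

**Definition 2.1** (Learner and audit). *A learner $\mathcal L$ of size $n$ is a randomized map from $n$ records to an arbitrary set of models. An audit of size $N$ is a randomized map from a model and $N$ records to $\{\text{pass},\text{fail}\}$. We write $\operatorname{pass}_P(\mathcal L)$ for the probability of passing when all $n+N$ records are drawn independently from $P$.*

The audit sees true attributes and may test accuracy together with any fairness criteria. It need not be carried out: its role is to express the requirement and the amount of data needed to check it.

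### 2.2 LOCAL DIFFERENTIAL PRIVACY MECHANISM

We use subset selection (Wang et al., 2016; Ye & Barg, 2018). Fix $\varepsilon>0$ and let $d=\lceil K/(e^\varepsilon+1)\rceil$. A person in group $a$ reports a set $Z$ of $d$ groups, with

$$Q(Z=z\mid A=a)\ \propto\ \begin{cases}e^\varepsilon&\text{if }a\in z,\\ 1&\text{if }a\notin z.\end{cases}\tag{2.1}$$

This mechanism is $\varepsilon$-locally differentially private. When $d=1$, and in particular when $K=2$, it is the randomized response used in [CPF]. Define

$$\omega\triangleq\frac{e^\varepsilon}{(e^\varepsilon-1)^2},\qquad \lambda\triangleq K\omega .$$

Thus $\lambda\asymp K/\varepsilon^2$ for $\varepsilon\le1$, and $\lambda\asymp Ke^{-\varepsilon}$ for $\varepsilon\ge1$.

### 2.3 LEARNING WITH PRIVATE SENSITIVE ATTRIBUTES

**Definition 2.2** (Imputer). *An imputer $\mathcal I$ on $m\ge n$ records is a randomized map from $(U_i,Z_i)_{i\le m}$ to attributes $\widetilde A_1,\dots,\widetilde A_n$. The procedure $\mathcal L\circ\mathcal I$ runs $\mathcal L$ on $(U_i,\widetilde A_i)_{i\le n}$.*

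Our lower bounds apply to a much larger class. In an *$\varepsilon$-private protocol*, the public parts of all $m$ records are known to everyone. An analyst exchanges finitely many discrete messages with the $m$ people, choosing questions adaptively and possibly returning to the same person. Each person uses only their own attribute, their own randomness and the public history. Changing one attribute may change the probability of any transcript by a factor of at most $e^\varepsilon$. The analyst then outputs any model.

### 2.4 WORST-CASE RELATIVE EFFICIENCY

**Definition 2.3** (Relative efficiency). *Let $m^\star(n,N)$ be the smallest $m$ with the following property. For every $\mathcal U$, learner of size $n$ and audit of size $N$, some $\varepsilon$-private protocol on $m$ records passes with probability at least $\operatorname{pass}_P(\mathcal L)-0.1$ under every $P$. The worst-case relative efficiency is $\mathrm{RE}\triangleq n/m^\star(n,N)$.*

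Throughout, $C$ and $c$ denote positive absolute constants.

## 3 PRIVACY COST FOR ARBITRARY LEARNERS AND AUDITS

Our main result bounds the cost of privacy for all learners and audits (see proof in Appendix C).

**Theorem 3.1** (Product law). *Let $\delta\in(0,1]$ and $\Lambda=\log\{K(n+N)/\delta\}$. For every learner $\mathcal L$ of size $n$ and every audit of size $N$, there is an imputer $\mathcal I$ on*

$$m\ \le\ n+C\,\frac{(1+\varepsilon)\Lambda}{\delta^2}\,\lambda nN\tag{3.1}$$

*records such that, for every population $P$,*

$$\operatorname{pass}_P(\mathcal L\circ\mathcal I)\ \ge\ \operatorname{pass}_P(\mathcal L)-\delta .$$

*If $e^\varepsilon\ge Kn/\delta$, then $m=n$ suffices.*

By the last sentence, $1+\varepsilon$ contributes at most a logarithmic factor. The next result shows that the product cannot be improved (see proof in Appendix D).

**Theorem 3.2** (Optimality). *Let $\ell=\log(2nN)$ and $\lambda_1=\min\{\lambda,1\}$. If $\lambda_1\min\{n,N\}\ge C\ell$ and $\lambda_1^2nN\ge CK\ell^2$, then*

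$$m^\star(n,N)\ \ge\ c\,\lambda nN/\ell .$$

In this range the two theorems give

$$\mathrm{RE}^{-1}=\widetilde\Theta(1+K\omega N).\tag{3.2}$$

To interpret (3.2), consider the formula of [CPF] for a linear constraint and two groups with masses $\pi_0,\pi_1$ and equal conditional variances. It simplifies to

$$\mathrm{ARE}^{-1}=1+\frac{\omega}{\pi_0\pi_1}.$$

The general law has the same form, with the minority mass replaced by $1/N$, the smallest mass that the audit can detect. We note three consequences.

- The multiplicative overhead depends on the training size only logarithmically, however sensitive the learner is to individual attributes.
- For any $\eta\in(0,1]$, we have $m\le(1+\eta)n$ once $e^\varepsilon\ge CKN\Lambda^2/(\eta\delta^2)$. This holds even when $n$ is so large that many reports are false.
- An audit can be cheaper to pass than to perform. For $\varepsilon\le1$, detecting a group of mass $1/N$ takes order $N^2/\varepsilon^2$ private records (Duchi et al., 2013). For fixed $K$ and $\delta$, this exceeds (3.1) when $n\Lambda\ll N$.

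The proof first treats a population drawn from a prior. The imputer then samples the $n$ attributes jointly from their posterior, after slightly perturbing the reports and retaining a random number of them. This rule does not otherwise depend on the learner or the audit. They enter only through the minimax step that removes the prior.

### 3.1 GENERAL THEORY

**Population-level requirements.** Suppose each $P$ determines a set of *good* models and a larger set of *tolerable* ones. Call an audit *sound* if it passes each good model with probability at least $0.99$, and each model that is not tolerable with probability at most $0.01$. Let $m(n,N)$ be the bound (3.1) at $\delta=0.05$.

**Corollary 3.3.** *Suppose a sound audit of size $N$ exists. On every $P$ for which $\mathcal L$ returns a good model with probability at least $0.9$, a private procedure on at most $m(n,N)$ records returns a tolerable model with probability at least $0.8$. For $\beta\le1/2$, this can be raised to $1-\beta$ using $C\{m(n,N)+m(N,N)\}\log(1/\beta)$ records.*

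*Proof.* By Theorem 3.1, the imputed learner passes with probability at least $0.9\cdot0.99-0.05>0.84$. Models that are not tolerable account for at most $0.01$ of this, which proves the first claim.

With probability at least $0.2$, the returned model has its own pass probability $p\ge0.8$. Generate $C\log(1/\beta)$ independent candidates. To test a candidate privately, apply Theorem 3.1 to the learner that outputs the audit's verdict on it, and to the audit that checks agreement with a second verdict. The probability $q$ that the private verdict is "pass" satisfies $(q-p)(2p-1)\ge-0.05$. Hence $q\ge0.7$ if $p\ge0.8$, and $q\le0.07$ if $p\le0.01$. Take majority votes over $C\log(1/\beta)$ fresh batches shared by all candidates, and return any accepted candidate. Hoeffding's inequality and a union bound finish the proof. $\square$

**Other mechanisms.** Let $Q$ be any known channel with finitely many outputs such that $\mu\mapsto\mu Q$ is injective. Then $\|\mu-\nu\|_2^2\le\kappa\sum_z(\sqrt{\mu Q(z)}-\sqrt{\nu Q(z)})^2$ for some finite $\kappa\ge1$. Use this inequality and $H(A\mid Z)\le\log K$ in place of Lemma A.1, and set $\omega=1$ in Appendix B. The same proof gives the guarantee of Theorem 3.1 with $m\le n+C\kappa KnN\Lambda/\delta^2$. This covers known misreporting rates and known positive response rates. Taking $A$ to be a class label, it also covers label privacy and random classification noise.

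## 4 EXAMPLE: DEMOGRAPHIC PARITY

Let $K=2$, with both groups of mass at least $\pi$, and let $\mathcal H$ be a class of randomized classifiers $f:\mathcal X\to[0,1]$. The fairness violation of $f$ is

$$\big|\mathbb E[f(X)\mid A=1]-\mathbb E[f(X)\mid A=0]\big|.$$

Fix targets for the error and the violation. A classifier is good if it meets both, and tolerable if it meets both within $\alpha$.

Comparing empirical rates with the targets is a sound audit of size $N=O(1/(\pi\alpha^2))$. By Corollary 3.3, every learner of size $n$ with values in $\mathcal H$ has a private counterpart with values in $\mathcal H$ that uses

$$n+\widetilde O\Big(\frac{\omega n}{\pi\alpha^2}\Big)\tag{4.1}$$

records. For $\varepsilon\le1$, enumerating labelings and validating gives $\pi^2$ in place of $\pi$. The bound (4.1) is optimal up to logarithms (see proof in Appendix E).

**Theorem 4.1** (Privacy cost of demographic parity). *Let $\alpha\le10^{-3}$, $160/n\le\pi\le1/4$ and $\pi(e^\varepsilon-1)\le c/\log(n/\alpha)$. There are a finite class $\mathcal H$ and a family of populations with $\mathbb P(A=1)=\pi$ such that the following hold.*

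1. *On each population, a single learner of size $n$ returns, with probability at least $0.9$, an exactly fair classifier of minimum error in $\mathcal H$.*
2. *Any $\varepsilon$-private protocol that, on each population, returns a mixture over $\mathcal H$ with violation at most $\alpha$ with probability at least $0.8$ needs*
$$m\ge \frac{c\,\omega n}{\pi\alpha^2\log(n/\alpha)}.$$

The parametric theory suggests an overhead of about $\omega/\pi$. For general model classes, the worst-case overhead is larger by a factor of $1/\alpha^2$, up to logarithms.

## 5 SUMMARY AND DISCUSSION

Every auditable goal that can be reached with true sensitive attributes can be reached with private ones. The worst-case price is the product of the training size, the audit size and $Ke^\varepsilon/(e^\varepsilon-1)^2$. One noninteractive report per person, followed by imputation, attains this price up to logarithms.

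The result concerns sample size. The distribution-free imputer comes from a minimax argument, and we make no claim that it can be computed efficiently. It must know the audit, and particular problems can be much cheaper than the worst case. Removing the logarithmic gap and finding efficient imputers for structured problems remain open.

## REFERENCES

- [CPF] *The Cost of Privacy in Fair Machine Learning.* Manuscript.
- G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.
- L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun and C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.
- J. Duchi, M. Jordan and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
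- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *TheoretiCS*, 2024.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- M. Kormos and A. van der Vaart. Private rate-double-robust inference. arXiv:2606.20427, 2026.
- A. Lamy, Z. Zhong, A. Menon and N. Verma. Noise-tolerant fair classification. *NeurIPS*, 2019.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- H. Mozannar, M. Ohannessian and N. Srebro. Fair learning with private demographic data. *ICML*, 2020.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- D. Rubin. *Multiple Imputation for Nonresponse in Surveys.* Wiley, 1987.
- S. Wang et al. Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025, 2016.
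- M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory*, 2018.

## A PROPERTIES OF THE MECHANISM

For $x,y\ge0$ and distributions $\mu,\nu$ on the groups, define

$$\phi(x,y)=\frac{(x-y)^2}{x+y+\omega},\qquad \Delta(\mu,\nu)=\sum_b\phi(\mu_b,\nu_b).$$

**Lemma A.1.** *The mechanism (2.1) has the following properties.*

*(i) $\Delta(\mu,\nu)\le576\min\{\mathrm{KL}(\mu Q\|\nu Q),\mathrm{KL}(\nu Q\|\mu Q)\}$.*

*(ii) $H(A\mid Z)\le H_0\triangleq\lambda(1+\varepsilon+\log K)$ for every distribution of $A$.*

*Proof.* (i) Let $\rho=1-e^{-\varepsilon}$, so that $e^{-\varepsilon}=\omega\rho^2$ and $\rho^{-2}\le1+2\omega$. A report contains the true group with probability $p=de^\varepsilon/(de^\varepsilon+K-d)\ge1/2$. It contains each other group with probability $q=(d-p)/(K-1)$. Since $d\le(K+1)/2$,

$$p-q=p\,\rho\,\frac{K-d}{K-1}\ge\frac\rho4 .$$

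Fix $g\in\mathbb R^K$ with coordinate average $\bar g$. Set $S(z)=\sum_{b\in z}g_b$ if $d=1$, and $S(z)=\sum_{b\in z}(g_b-\bar g)$ if $d\ge2$. In both cases $\mathbb E[S\mid A=a]$ equals $(p-q)g_a$ plus a constant. Moreover,

$$\mathbb E[S^2\mid A=a]\le2g_a^2+5e^{-\varepsilon}\|g\|_2^2\le\rho^2\big(2g_a^2+9\omega\|g\|_2^2\big).\tag{A.1}$$

For $d=1$, the first inequality follows from $q\le e^{-\varepsilon}$. For $d\ge2$, condition on whether $a\in Z$. The rest of $Z$ is then a uniform subset of the other groups, of fixed size at most $d$. So $S$ has conditional mean at most $|g_a-\bar g|$ in absolute value, and conditional variance at most $d\|g\|_2^2/(K-1)$. Here $K>e^\varepsilon+1$, which gives $\bar g^2\le e^{-\varepsilon}\|g\|_2^2$ and $d/(K-1)\le3e^{-\varepsilon}$. This proves (A.1).

Take $g_b=(\mu_b-\nu_b)/(\mu_b+\nu_b+\omega)$. Write $\Delta=\Delta(\mu,\nu)$ and $h^2=\sum_z(\sqrt{\mu Q(z)}-\sqrt{\nu Q(z)})^2$. By Cauchy–Schwarz and (A.1),

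$$(\rho\Delta/4)^2\le(\mathbb E_{\mu Q}S-\mathbb E_{\nu Q}S)^2\le2h^2(\mathbb E_{\mu Q}S^2+\mathbb E_{\nu Q}S^2)\le36\rho^2h^2\Delta .$$

Hence $\Delta\le576h^2$, and $h^2$ is at most either KL divergence.

(ii) If $\lambda\ge1$, use $H(A\mid Z)\le\log K$. Otherwise $e^\varepsilon>K$, so $d=1$. The report is then false with probability $p_0=(K-1)/(e^\varepsilon+K-1)\le\lambda$. Fano's inequality gives $H(A\mid Z)\le p_0\{1+\log(e^\varepsilon+K-1)\}\le H_0$. $\square$

## B PINNING WITH PRIVATE OBSERVATIONS

We split relative entropy into a part that survives privatization and a remainder. For $x,y\in(0,1]$, let

$$D_1(x,y)=\int_y^x\frac{x-s}{s+\omega}\,ds,\qquad D_2(x,y)=\int_y^x\frac{\omega(x-s)}{s(s+\omega)}\,ds .$$

Then $D_1+D_2=x\log(x/y)-x+y$. Also, $D_2$ is the Bregman divergence of a convex function $\Phi$ with $\Phi''(s)=\omega/\{s(s+\omega)\}$. Put $L=1+\log(1+1/\omega)$, and note that $L\le1+\varepsilon$.

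**Lemma B.1.** *$D_1(x,y)\le2L\,\phi(x,y)$ and $D_2(x,y)\le2L\,(\omega/y)\,\phi(x,y)$.*

*Proof.* For $s$ between $x$ and $y$, we have $|x-s|\le|x-y|$ and $|x-s|/s\le|x-y|/y$. Let $z=(\max\{x,y\}+\omega)/(\min\{x,y\}+\omega)$. Integrating gives $D_1\le|x-y|\log z$ and $D_2\le(\omega/y)|x-y|\log z$. Since $\log z\le z-1$ and $z\le1+1/\omega$,

$$\log z\le(1+\log z)(1-1/z)\le\frac{L|x-y|}{\max\{x,y\}+\omega}\le\frac{2L|x-y|}{x+y+\omega}.\qquad\square$$

**Lemma B.2** (Private pinning). *Let $P$ have a finitely supported prior, with $P(A=a\mid U=u)\ge\tau>0$ for all $a$, $u$ and all $P$ in its support. Given $P$, draw independent records $W=(U,A)$ and $W'=(U',A')$ with reports $Z$ and $Z'$. Let $\mathcal F_t$ consist of the public parts and reports of $t$ further independent records. Then*

$$\sum_{t\ge0}I(A;W'\mid U,Z,\mathcal F_t)\ \le\ B\triangleq1152\,L\,\{H_0+2\lambda\log(1/\tau)\}.$$

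*Proof.* We use two potentials,

$$E_t=H(A\mid U,Z,\mathcal F_t),\qquad G_t=\mathbb E\sum_a\log\frac1{\mathbb P(A=a\mid U,\mathcal F_t)}.$$

They satisfy $0\le E_t\le H_0$ and $0\le G_t\le K\log(1/\tau)$. The second gives every group equal weight, however unlikely it is.

Fix $t$ and condition on $\mathcal G=(U,U',\mathcal F_t)$. Then $Z-A-A'-Z'$ is a Markov chain. Let $J_{ab}$ be the joint distribution of $(A,A')$, with marginals $p_a$ and $\nu_b$. Let $\mu^a$ be the distribution of $A'$ given $A=a$, and $\nu^z$ its distribution given $Z=z$. Then

$$I(A;A'\mid Z,\mathcal G)=\mathbb E\sum_bD_1(\mu^A_b,\nu^Z_b)+\mathbb E\sum_bD_2(\mu^A_b,\nu^Z_b)\triangleq S_1+S_2 .$$

*Step 1: the entropy potential controls $S_1$.* By Lemmas B.1 and A.1,

$$S_1\le1152L\;\mathbb E\,\mathrm{KL}(\mu^AQ\|\nu^ZQ)=1152L\;I(A;Z'\mid Z,\mathcal G).$$

The pair $(U',Z')$ can play the role of the next observation in $\mathcal F_{t+1}$. The chain rule therefore gives

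$$E_t-E_{t+1}=I(A;U'\mid U,Z,\mathcal F_t)+I(A;Z'\mid Z,\mathcal G).$$

Consequently,

$$I(A;U'\mid U,Z,\mathcal F_t)+S_1\le1152L\,(E_t-E_{t+1}).\tag{B.1}$$

*Step 2: each term of $S_2$ is charged to the rarer attribute.* Given $\mathcal G$, we have $\nu^Z_b=\mathbb E[\mu^A_b\mid Z]$ and $\nu_b=\mathbb E\nu_b^Z$. By Jensen's inequality, still given $\mathcal G$,

$$\mathbb ED_2(\mu^A_b,\nu^Z_b)=\mathbb E\Phi(\mu^A_b)-\mathbb E\Phi(\nu^Z_b)\le\mathbb E\Phi(\mu^A_b)-\Phi(\nu_b)=\sum_ap_aD_2(\mu^a_b,\nu_b).$$

Define

$$F_{ab}(w)=\frac{(J_{ab}-p_a\nu_b)^2}{w\,(J_{ab}+p_a\nu_b+\omega w)} .$$

Since $\mu^a_b=J_{ab}/p_a$, we have $\phi(\mu^a_b,\nu_b)=F_{ab}(p_a)$. Lemma B.1 gives

$$p_aD_2(\mu^a_b,\nu_b)\le\frac{2L\omega\,(J_{ab}-p_a\nu_b)^2}{\nu_b\,(J_{ab}+p_a\nu_b+\omega p_a)}\le2L\omega\,F_{ab}(\min\{p_a,\nu_b\}).$$

The right side is at most $2L\omega\{F_{ab}(p_a)+F_{ab}(\nu_b)\}$.

The records $W$ and $W'$ are exchangeable given $\mathcal F_t$, and swapping them transposes $J$. After averaging over $\mathcal G$, the sums $\sum_{a,b}F_{ab}(p_a)$ and $\sum_{a,b}F_{ab}(\nu_b)$ thus have the same expectation. By Lemma A.1,

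$$S_2\le4L\omega\;\mathbb E\sum_a\Delta(\mu^a,\nu)\le2304L\omega\;\mathbb E\sum_a\mathrm{KL}(\nu Q\|\mu^aQ).\tag{B.2}$$

*Step 3: the second potential controls (B.2).* Bayes' rule gives $\mathbb P(A=a\mid\mathcal G,Z'=z)=p_a\,\mu^aQ(z)/\nu Q(z)$. Hence

$$G_{t+1}=\mathbb E\sum_a\log\frac1{p_a}+\mathbb E\sum_a\mathrm{KL}(\nu Q\|\mu^aQ).$$

The first term is at least $G_t$, by Jensen's inequality applied to the average over $U'$. Therefore $S_2\le2304L\omega\,(G_{t+1}-G_t)$.

Adding (B.1), we obtain

$$I(A;W'\mid U,Z,\mathcal F_t)\le1152L\,\{E_t-E_{t+1}+2\omega(G_{t+1}-G_t)\}.$$

The sum over $t$ telescopes. $\square$

## C PROOF OF THEOREM 3.1

If $e^\varepsilon\ge Kn/\delta$, then $d=1$ and all $n$ reports are true with probability at least $1-\delta$. The reports themselves are then a valid imputation. Otherwise $\varepsilon\le\Lambda$, which we now assume.

*Step 1: smoothing.* Let $\tau=\delta/\{4K(n+N)\}$. Obtain $P^\circ$ from $P$ by replacing the attribute with a uniformly random group with probability $K\tau$. Then $P^\circ(A=a\mid U)\ge\tau$.

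An imputer can turn private data from $P$ into private data from $P^\circ$: with probability $K\tau$, it replaces each report by a fresh report of a uniform group. Moving from $P$ to $P^\circ$ changes the distribution of the training and audit records by at most $(n+N)K\tau=\delta/4$ in total variation. We incur this error once for the original learner and once for the audit of the imputed learner. It therefore suffices to lose at most $\delta/2$ when all data come from $P^\circ$.

*Step 2: a population drawn from a prior.* Fix a finitely supported prior on $P$, and hence on $P^\circ$. Let $T=\lceil2nNB/\delta^2\rceil$, with $B$ from Lemma B.2, and let $m=n+T-1$. Since $B\le C(1+\varepsilon)\lambda\Lambda$, this satisfies (3.1).

Write $O_i=(U_i,Z_i)$, and let $\mathcal F_t=(O_{n+1},\dots,O_{n+t})$. The imputer chooses $t$ uniformly from $\{0,\dots,T-1\}$. It then draws $\widetilde A_{1:n}$ from the posterior distribution of $A_{1:n}$ given $(O_{1:n},\mathcal F_t)$.

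Let $W'_{1:N}$ be the audit records. Given $(O_{1:n},\mathcal F_t)$, the distribution of $(\widetilde A_{1:n},W'_{1:N})$ is the product of the two marginals of $(A_{1:n},W'_{1:N})$. The KL divergence of the true joint distribution from the imputed one is thus

$$I_t=I(A_{1:n};W'_{1:N}\mid O_{1:n},\mathcal F_t)=\sum_{i=1}^n\sum_{j=1}^NI(A_i;W'_j\mid O_i,\mathcal F_t,\mathcal E_{ij}),$$

where $\mathcal E_{ij}=(A_{1:i-1},W'_{1:j-1},(O_l)_{l\le n,\,l\ne i})$.

Given the population, $\mathcal E_{ij}$ is independent of training record $i$ and its report, audit record $j$, and the additional observations. Conditioning on it only changes the prior weights, in a way that does not depend on $t$. Lemma B.2 applies to each pair $(i,j)$ and yields $\sum_tI_t\le nNB$.

By Pinsker's and Jensen's inequalities, the two prior-averaged pass probabilities differ by at most

$$\frac1T\sum_{t<T}\sqrt{I_t/2}\le\sqrt{\frac{nNB}{2T}}\le\frac\delta2 .$$

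*Step 3: removing the prior.* Imputers on $m$ records are stochastic matrices between fixed finite sets, so they form a compact convex set. The quantity

$$\Gamma(\mathcal I,P)=\operatorname{pass}_P(\mathcal L\circ\mathcal I)-\operatorname{pass}_P(\mathcal L)$$

is affine in $\mathcal I$. Steps 1 and 2 show that every finitely supported prior admits an imputer with $\mathbb E\,\Gamma(\mathcal I,P)\ge-\delta$. By von Neumann's minimax theorem, every finite collection of populations admits one imputer with $\Gamma\ge-\delta$ on all of them. The closed sets $\{\mathcal I:\Gamma(\mathcal I,P)\ge-\delta\}$ therefore have the finite intersection property. By compactness they have a common element. $\square$

## D PROOF OF THEOREM 3.2

Both lower bounds use the following lemma. The *view* of a protocol consists of the public parts, the transcript and the analyst's randomness.

**Lemma D.1.** *Let $\{P_\theta:\theta\in\{\pm1\}^M\}$ share the same distribution of $U$ and satisfy $P_\theta(A=0\mid U)\ge1/2$. Suppose that flipping $\theta_j$ changes the distribution of $A$ given $U=u$ by moving mass at most $\sigma_j(u)$ between group $0$ and one other group. Let $r\ge2\log_2(60M)$, and assume that for all $j$ and $u$,*

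$$\sigma_j(u)\le\frac1{2r(e^\varepsilon-1)},\qquad m\,\mathbb E\sigma_j(U)^2\le\frac\omega{12r}.$$

*If $\theta$ is uniform, every $\varepsilon$-private protocol on $m$ records satisfies*

$$\mathbb E\max_j\big|\mathbb E[\theta_j\mid\mathrm{view}]\big|\le2/5 .$$

*In particular, it guesses a coordinate of its own choosing correctly with probability at most $0.7$.*

*Proof.* Fix $j$, the other signs, the public parts and the analyst's randomness. As in any communication protocol, the probability of a transcript given the attributes factors as $\prod_ig_i(A_i)$, where $g_i$ depends on the transcript. For every possible transcript, privacy implies $g_i(a)/g_i(b)\le e^\varepsilon$.

Let $\nu_i$ and $\mu_i$ be the distributions of $A_i$ under the two values of $\theta_j$, in either order. The likelihood ratio of the transcript is

$$R=\prod_i(1+x_i),\qquad 1+x_i=\frac{\langle\mu_i,g_i\rangle}{\langle\nu_i,g_i\rangle}.$$

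For each $S\subseteq[m]$, the product $\prod_{i\in S}(1+x_i)$ is the likelihood ratio obtained by changing only the people in $S$. It has mean one under $\nu$. By inclusion–exclusion,

$$\mathbb E_\nu\prod_{i\in S}x_i=0\quad\text{for every nonempty }S.\tag{D.1}$$

Write $\sigma=\sigma_j(U_i)$. Since $\langle\nu_i,g_i\rangle\ge g_i(0)/2$, one of $x_i$ and $-x_i$ always lies in

$$[-2\sigma(1-e^{-\varepsilon}),\ 2\sigma(e^\varepsilon-1)],$$

with a choice of sign that does not depend on the transcript. Thus $|rx_i|\le1$. Bounding the square by its chord on this interval gives $x_i^2\le c_ix_i+4\sigma^2/\omega$ for a constant $c_i$. Hence, for another constant $c_i'$,

$$0\le(1+x_i)^r\le1+rx_i+r^2x_i^2\le1+4r^2\sigma^2/\omega+c_i'x_i .$$

Multiply over $i$, use (D.1), and average over the independent public parts. This yields

$$\mathbb E_\nu R^r\le\exp\{4r^2m\,\mathbb E\sigma_j(U)^2/\omega\}\le e^{r/3}\le2^{r/2}.$$

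It follows that $\mathbb P_\nu(R>2)\le\mathbb P_\mu(R>2)\le2^{1-r}\,\mathbb E_\nu R^r\le2^{1-r/2}$.

Apply this in both orders. Given the view and the other signs, the posterior odds of $\theta_j$ lie in $[1/2,2]$ except with probability $4\cdot2^{-r/2}\le1/(15M)$. By a union bound,

$$\mathbb E\max_j\big|\mathbb E[\theta_j\mid\mathrm{view},\theta_{-j}]\big|\le\frac13+\frac1{15}=\frac25 .$$

Jensen's inequality removes the conditioning on $\theta_{-j}$. $\square$

*Proof of Theorem 3.2.* Set

$$r=2\log_2(60nN),\quad s=\frac{\lambda_1}{16r},\quad\sigma=\frac{2s}{K-1},\quad D=\Big\lfloor\frac{nNs^2}{240(K-1)}\Big\rfloor,\quad M=D(K-1).$$

The hypotheses give $ns\ge40$, $Ns\ge12$ and $D\ge2$. Index the signs by pairs $(v,a)\in[D]\times[K-1]$. Let $U=(v,b)$ be uniform on $[D]\times\{\pm1\}$, and put

$$P_\theta(A=a\mid U=(v,b))=\sigma\,\mathbf 1\{\theta_{v,a}=b\},\qquad a\ne0 .$$

A record with $A=a\neq0$ reveals the sign $\theta_{v,a}$. Each sign is revealed with probability $s/M$ per record.

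The learner outputs the signs revealed by its records. A general model is any list of claimed signs at distinct coordinates. The audit finds its first record that reveals a listed coordinate and passes if that claim is correct. It fails if there is no such record.

Let $k=\lfloor\min\{ns/40,M/2\}\rfloor$. Until $k$ signs are known, each training record reveals a new one with probability at least $s/2$. The expected waiting time is at most $2k/s\le n/20$, so the learner finds $k$ signs with probability at least $0.95$. Also,

$$Nsk/M\ge\min\{nNs^2/(80M),\ Ns/4\}\ge3 .$$

The learner therefore passes with probability at least $0.95(1-e^{-3})>0.9$.

We now check the conditions of Lemma D.1. We have $M\le nN$ and $P_\theta(A=0\mid U)\ge1-2s\ge1/2$. Considering $\varepsilon\le1$ and $\varepsilon\ge1$ separately gives $\lambda_1(e^\varepsilon-1)\le4(K-1)$, so $\sigma\le1/\{2r(e^\varepsilon-1)\}$. Finally, $\mathbb E\sigma_j(U)^2=\sigma^2/D$.

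For any output list, the coordinate checked by the audit is uniform on that list, whatever the value of $\theta$. If $m\le\omega D/(12r\sigma^2)$, the lemma bounds the average pass probability of every private protocol by $0.7$. Definition 2.3 requires at least $0.8$. Hence

$$m^\star(n,N)>\frac{\omega D}{12r\sigma^2}\ge\frac{\omega(K-1)nN}{23040\,r}\ge\frac{c\lambda nN}{\ell}.\qquad\square$$

## E PROOF OF THEOREM 4.1

Let $k=\lfloor n\pi/40\rfloor\ge4$ and $M=\lfloor k/(500\alpha)^2\rfloor\ge4k$. Put $a=k^{-1/2}$ and $b=M^{-1/2}$. Populations are indexed by $\theta\in\{\pm1\}^M$. Classifiers are indexed by vectors $h\in\{-1,0,1\}^M$ with exactly $k$ nonzero entries.

*A correlation identity.* For $x$ uniform on $\{\pm1\}^M$, let

$$\psi(h,\theta)=\mathbb E\big[\sin(a\langle h,x\rangle)\sin(b\langle\theta,x\rangle)\big].$$

Suppose $h$ agrees with $\theta$ in $i$ coordinates. The product-to-sum formula and the identity $\mathbb E\cos\langle w,x\rangle=\prod_l\cos w_l$ give $\psi(h,\theta)=B_0\sinh\{\xi(2i-k)\}$, where

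$$B_0=(\cos b)^{M-k}\{\cos(a-b)\cos(a+b)\}^{k/2},\qquad\xi=\operatorname{artanh}(\tan a\tan b)\ge ab .$$

Since $\cos y\ge e^{-y^2}$ for $|y|\le1$, we have $B_0\ge e^{-2}$. Let $\psi_\star\in(0,1]$ be the value of $\psi$ at $i=k$. Using the convexity of $\sinh$ on $[0,\infty)$ for the second bound,

$$\psi_\star\ge e^{-2}\sqrt{k/M}\ge60\alpha,\qquad\psi(h,\theta)\le\psi_\star\,i/k .\tag{E.1}$$

*The populations and the class.* The feature space has three regions of mass $1/3$, and $X$ is uniform within each.

| Feature | $P_\theta(A=1\mid X)$ | $f_h(X)$ |
|---|---|---|
| $(j,z)\in[M]\times\{\pm1\}$ | $2\pi\,\mathbf 1\{\theta_j=z\}$ | $1/2$ |
| $x\in\{\pm1\}^M$ | $\pi\{1+\sin(b\langle\theta,x\rangle)\}$ | $\{1+\sin(a\langle h,x\rangle)\}/2$ |
| $z\in\{\pm1\}$ | $\pi(1-z)$ | $(1+z\psi_\star)/2$ |

The label is an independent fair coin, so all classifiers have the same error. We have $\mathbb P(A=1)=\pi$, and summing over the regions gives

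$$\mathbb E[f_h\mid A=1]-\mathbb E[f_h\mid A=0]=\frac{\psi(h,\theta)-\psi_\star}{6(1-\pi)} .\tag{E.2}$$

*Part 1.* A record in the first region with $A=1$ reveals a sign. Until $k$ signs are known, each record reveals a new one with probability at least $(\pi/3)(1-k/M)\ge\pi/4$. The expected waiting time is at most $4k/\pi\le n/10$. With probability at least $0.9$, the learner thus finds an $h$ with $i=k$. By (E.2), $f_h$ is exactly fair.

*Part 2.* By (E.1) and (E.2), a mixture with violation at most $\alpha$ has average agreement $i/k\ge0.9$. Suppose a protocol returns such a mixture with probability at least $0.8$. Draw $h$ from its output and choose a uniform coordinate in the support of $h$. This guesses a sign correctly with probability at least $0.72$.

Apply Lemma D.1 with $r=2\log_2(n/\alpha^2)\ge2\log_2(60M)$. Flipping $\theta_j$ moves mass $2\pi$ on a set of probability $1/(3M)$ in the first region. It moves mass at most $2\pi/\sqrt M$ in the second. Thus $\sigma_j\le2\pi$ and $\mathbb E\sigma_j(U)^2\le4\pi^2/M$. The assumptions on $\pi$ give $P_\theta(A=0\mid U)\ge1/2$ and $2\pi\le1/\{2r(e^\varepsilon-1)\}$.

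Since $0.72>0.7$, the remaining condition of the lemma must fail. Therefore

$$m>\frac{\omega M}{48r\pi^2}\ge\frac{c\,\omega n}{\pi\alpha^2\log(n/\alpha)}.\qquad\square$$
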